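\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\def\reals{\mathbb{R}}
\def\prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\normal{{\sf N}}
\def\sT{{\sf T}}
\def\id{{\rm I}}
\def\TV{{\rm TV}}
\def\tr{{\rm tr}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\hth{\widehat{\theta}}
\def\dth{\widehat{\theta}^{\rm d}}
\def\hv{\widehat{\vartheta}}
\def\hSigma{\widehat{\Sigma}}
\def\hOmega{\widehat{\Omega}}

\title{Debiasing Beyond Single Coordinates:\\ The Cost of an Unknown Sparse Precision Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
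In high-dimensional regression with Gaussian design, a sparse precision matrix can be nearly as useful as a known one. Suppose that $s_0$ coefficients are nonzero and that the precision matrix has at most $s_\Omega$ nonzero off-diagonal entries per row. Javanmard and Montanari showed, under regularity conditions, that not knowing the covariance costs only $\min(s_0,s_\Omega)(\log p)/n$ in inference on one coefficient.

We show that this trade-off does not extend to linear contrasts, and we find the one that replaces it. Let $p\ge n$, $s_0\log p=o(n)$ and $s_0\le p^{\eta}$ with $\eta<1/2$. The minimax length of a confidence interval for the hardest unit-norm contrast is then of order
\[
\frac1{\sqrt n}+\min\big(s_0,\;s_\Omega\sqrt{s_0}\big)\frac{\log p}{n}\,.
\]
Our bounds match up to constants, except in a window around $s_\Omega=\sqrt{s_0}$, where they differ by at most $\sqrt{\log p}$. In particular, root-$n$ inference on one normalized sum of coefficients requires $n\gtrsim s_0(\log p)^2$ even if $s_\Omega=1$.

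When $s_0\le\min(n^{1-\eps},p^{\eta})$ with $\eta<1/3$, we determine the minimax length for every contrast up to a factor $(\log p)^3$. We also show that the displayed rate governs a single coefficient if the covariance, instead of its inverse, is sparse, with row sparsity at least a power of $s_0$. The bounds extend to any number of unlabeled samples.
\end{abstract}

\section{Introduction}

\subsection{Background}

We observe $n$ independent pairs $(y_i,x_i)\in\reals\times\reals^p$ with
\begin{align}\label{eq:model}
y_i=\<\theta,x_i\>+w_i\,,\qquad x_i\sim\normal(0,\Sigma)\,,\qquad w_i\sim\normal(0,\sigma^2)\,,
\end{align}
and $w_i$ independent of $x_i$. We write $y=X\theta+w$ and $\Omega=\Sigma^{-1}$. The dimension satisfies $p\ge n$, the vector $\theta$ has at most $s_0$ nonzero entries, and $\Sigma$ is well conditioned.

Confidence intervals in this model are usually built from the Lasso $\hth$ and a correction \cite{ZZ14,GBRD14,JM14},
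\begin{align}\label{eq:debiased}
\dth=\hth+\frac1nMX^\sT(y-X\hth)\,,
\end{align}
where $M$ approximates $\Omega$. The first analyses of $\dth$ required $s_0=o(\sqrt n/\log p)$. Javanmard and Montanari \cite{JM18} went past this barrier. Let $s_\Omega$ bound the number of nonzero off-diagonal entries in each row of $\Omega$. Under regularity conditions on $\Sigma$, they proved that the coordinates of $\dth$ are asymptotically Gaussian if $s_0=o(n/(\log p)^2)$ and either $\Omega$ is known or
\begin{align}\label{eq:JM}
\min(s_0,s_\Omega)=o(\sqrt n/\log p)\,.
\end{align}
They also proved a lower bound that matches \eqref{eq:JM}. For a single coordinate, therefore, a precision matrix with up to about $\sqrt n$ entries per row is as good as a known one.

Many targets are not coordinates. The total effect of a group of variables, or the mean response at a given covariate value, is a contrast $\<a,\theta\>$. With known covariance, every unit-norm contrast admits root-$n$ inference when $s_0\log p=o(n)$ \cite{CG17,BZ22}. This suggests the following question.
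\begin{quote}
\emph{Is a sparse precision matrix as good as a known one for every contrast?}
\end{quote}

To see the difficulty, let $M$ be symmetric, and let $M$, $\hth$ and the correction in \eqref{eq:debiased} use separate samples. With $h=\hth-\theta$, the conditional bias of $\<a,\dth\>$ is $\<(\Omega-M)a,\Sigma h\>$. For a coordinate, the $\ell_1$--$\ell_\infty$ inequality bounds it by $Cs_\Omega(\log p)/n$. For a general unit vector, the natural bound is
\begin{align}\label{eq:CS}
\|\Omega-M\|_2\,\|\Sigma h\|_2\;\lesssim\; s_\Omega\sqrt{\frac{\log p}n}\cdot\sqrt{\frac{s_0\log p}n}\,,
\end{align}
which is larger by a factor $\sqrt{s_0}$. This bound looks wasteful, since it is tight only if $a$, the error in $M$ and the error in $\hth$ all line up. We show that they can line up, in a way that no procedure can detect.

\subsection{Main results}

Let $\ell^*(a)$ be the minimax expected length of a confidence interval for $\<a,\theta\>$, over well-conditioned models with sparsities $s_0\ge2$ and $s_\Omega\ge1$. Formal definitions and complete statements are in Section~\ref{sec:results}.

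\begin{thm}[Hardest contrast]\label{thm:intro1}
Let $p\ge n$, $s_0\log p=o(n)$ and $s_0\le p^\eta$ with $\eta<1/2$. Fix $\eps>0$. If $s_\Omega\le\max(2,p^{-\eps}\sqrt{s_0})$ or $s_\Omega\ge\sqrt{s_0\log p}$, then
\begin{align}\label{eq:rate}
\sup_{\|a\|_2=1}\ell^*(a)\;\asymp\;\frac1{\sqrt n}+\min\big(s_0,s_\Omega\sqrt{s_0}\big)\frac{\log p}n\,.
\end{align}
For the other values of $s_\Omega$, the upper bound still holds and the lower bound loses at most a factor $\sqrt{\log p}$. The lower bound holds for the normalized sum of $\lfloor s_0/2\rfloor$ given coefficients.
\end{thm}

\begin{remark}
Take $s_0=n^{0.8}$ and ignore logarithms. Root-$n$ inference on a coordinate tolerates $s_\Omega$ up to $n^{0.5}$. Root-$n$ inference on all contrasts tolerates only $n^{0.1}$. Beyond $s_\Omega=n^{0.4}$, sparsity of $\Omega$ does not improve the worst-case rate at all.
\end{remark}

\begin{remark}
If $s_\Omega=1$, then $\Sigma$ is block diagonal, with unknown blocks of size at most two. By \eqref{eq:rate}, root-$n$ intervals for all contrasts exist exactly when $n\gtrsim s_0(\log p)^2$. This is the sample size that appears in \cite{JM18}. For a scalar target and known covariance, its second logarithm can be removed \cite{BZ22}. With unknown blocks of size two, it cannot.
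\end{remark}

The second result describes the whole passage from coordinates to dense contrasts.

\begin{thm}[Sums of any size]\label{thm:intro2}
Let $p\ge n$, $s_0\log p=o(n)$ and $s_0\le\min(n^{1-\eps},p^\eta)$ with $\eps>0$ and $\eta<1/3$. For every $m\le p$, the minimax length for $\theta_1+\dots+\theta_m$ equals
\[
\min\bigg\{s_0\sqrt{\frac{\log p}n}\,,\;\;\sqrt{\frac mn}+\min\big(s_\Omega m,\;s_\Omega\sqrt{s_0m},\;s_0\sqrt m\big)\frac{\log p}n\bigg\}
\]
up to a factor $O((\log p)^2)$.
\end{thm}

Theorem~\ref{thm:all} gives the corresponding formula for an arbitrary vector $a$.

\subsection{Extensions and applications}

\noindent{\bf Gaussian limit.} Suppose that $s_0\ge n^{1/2+\eps}$, that $p$ is polynomial in $n$, and that $s_0$ obeys the two upper bounds in Theorem~\ref{thm:intro1}. Then the known-covariance Gaussian limit can be attained for all contrasts if and only if $n\gg s_0s_\Omega^2(\log p)^2$ (Corollary~\ref{coro:limit}).

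\medskip
\noindent{\bf Unlabeled data.} One remedy proposed in \cite{JM18} is to learn $\Omega$ from additional covariate vectors. With $N\ge n$ such vectors in total, the factor $(\log p)/n$ in \eqref{eq:rate} becomes $(\log p)/\sqrt{nN}$. Under the assumptions of Theorem~\ref{thm:intro1}, root-$n$ inference on all contrasts is thus possible exactly when $N\gtrsim\min(s_0^2,s_0s_\Omega^2)(\log p)^2$.

\medskip
\noindent{\bf Sparse covariance.} A sparse covariance matrix can be estimated in spectral norm at the same rate as a sparse precision matrix. One might expect \eqref{eq:JM} to carry over, with the row sparsity $s_\Sigma$ of $\Sigma$ in place of $s_\Omega$. It does not. If $s_\Sigma\ge s_0^\eps$, a \emph{single coordinate} already has the rate \eqref{eq:rate}, under the same conditions and with the same window (Theorem~\ref{thm:cov}).

\subsection{Organization and contributions}

Section~\ref{sec:related} reviews earlier work. The remaining sections contain the following.
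\begin{enumerate}
\item Sections~\ref{sec:results} and~\ref{sec:cov} state the results for sparse precision and for sparse covariance.
\item Section~\ref{sec:lower} constructs the priors and proves that they are indistinguishable. The proof erases the hidden variables one at a time.
\item Section~\ref{sec:all} treats contrasts with more than $s_0$ entries. The difficulty there is to keep both $\theta$ and $\Omega$ sparse while spreading the bias over many coordinates.
\item Section~\ref{sec:upper} proves the upper bounds.
\end{enumerate}

\section{Related work}\label{sec:related}

The closest result is \cite[Proposition 4.2]{JM18}. For one coordinate, and with the additional constraint $\|\Omega\|_\infty\le\rho$, it gives the lower bound $n^{-1/2}+\min\{\min(s_0,s_\Omega)(\log p)/n,\ \rho\sqrt{(\log p)/n}\}$. Bellec and Zhang \cite{BZ22} gave a matching upper bound, using a degrees-of-freedom adjustment. Their theorem covers general contrasts, with a remainder that depends on $\|\Omega a\|_0$ and $\|\Omega a\|_1$. For the normalized sum of $s_0/2$ coefficients it requires $s_0=o(\sqrt n/\log p)$, even at $\Omega=\id$. Related work allows dense $\theta$ when a nuisance regression attached to the target is sparse \cite{ZB18,BFZ22}.

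For unstructured covariance, Cai and Guo \cite{CG17} found the minimax length for contrasts whose nonzero entries are of comparable size and number either $O(s_0)$ or polynomially more than $s_0^2$. Xie and Huang \cite{XH26} studied testing for arbitrary contrasts. Their statistical bounds match up to logarithms when $s_0\lesssim\sqrt n/\log p$. For larger $s_0$ a gap remains, and they give low-degree evidence that their upper bound is optimal among efficient procedures. They also treat known and sparse spiked covariances. For interval length, and under its assumptions, Theorem~\ref{thm:all} shows that the rate in their upper bound is statistically optimal up to logarithms, already when $s_\Omega\ge\sqrt{s_0}$.

Several ingredients of our proofs are borrowed. Random bipartite patterns with bounded degrees, analyzed conditionally on all rows but one, were used in \cite{CZ12,CLZ16} to prove spectral-norm lower bounds for sparse matrices. Those bounds do not imply ours, because a contrast might be estimable without an accurate estimate of $\Omega$. Coupling undetectable coefficients with undetectable correlations is the mechanism of \cite{CG17}. Moment matching goes back to \cite{LNS99,CL11}. Our upper bounds combine \eqref{eq:CS} with the node-wise Lasso \cite{MB06}, a variant of the program of \cite{JM14}, and a column-resampling argument modeled on \cite{BZ22}. The main contribution here is the lower bounds.

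\section{Main results: minimax length for contrasts}\label{sec:results}

\subsection{General notations}

We observe the $n$ pairs in \eqref{eq:model} and $N-n\ge0$ further independent vectors $x_{n+1},\dots,x_N\sim\normal(0,\Sigma)$ without responses. Set
\[
\lambda_n=\sqrt{\frac{\log p}n}\,,\qquad\lambda_N=\sqrt{\frac{\log p}N}\,,\qquad s_*=\min\big(s_0,s_\Omega\sqrt{s_0}\big)\,.
\]
All statements concern sequences with $n\to\infty$, and hold for $n$ large. Throughout we assume
\begin{align}\label{eq:A}
p\ge n\,,\qquad s_0\ge2\,,\qquad s_\Omega\ge1\,,\qquad s_0\log p=o(n)\,.\tag{A}
\end{align}

Fix $0<C_{\min}<1<C_{\max}$ and $\alpha\in(0,1/2)$. The parameter space $\Gamma=\Gamma(s_0,s_\Omega)$ consists of the triples $\gamma=(\theta,\Sigma,\sigma)$ such that $\|\theta\|_0\le s_0$, $0<\sigma\le1$, the eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$, and each row of $\Omega$ has at most $s_\Omega$ nonzero off-diagonal entries. We define $\ell^*(a)$ as the infimum of the largest expected length over $\Gamma$, among intervals that cover $\<a,\theta\>$ with probability at least $1-\alpha$ at every point of $\Gamma$.

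For a matrix, $\|\cdot\|_q$ is the $\ell_q$ operator norm and $\|\cdot\|_F$ the Frobenius norm. The $m$-th largest absolute entry of $a$ is $|a|_{(m)}$. Total variation distance takes values in $[0,1]$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,C_{\min},C_{\max}$ and the fixed exponents $\eta,\eps$.

\subsection{Preliminaries}

For a prior $\Pi$, let $\prob_\Pi$ be the marginal law of the data. The first lemma is a standard reduction; compare \cite{CG17}.

\begin{lemma}\label{lem:two}
Let $\tau_0<\tau_1$. Suppose that $\Pi_0$ gives mass at least $1-\omega$ to $\{\gamma\in\Gamma:\<a,\theta\>\le\tau_0\}$, and that $\Pi_1$ gives mass at least $1-\omega$ to $\{\gamma\in\Gamma:\<a,\theta\>\ge\tau_1\}$. Then
\[
\ell^*(a)\ge(\tau_1-\tau_0)\big(1-2\alpha-2\omega-\TV(\prob_{\Pi_0},\prob_{\Pi_1})\big)\,.
\]
\end{lemma}
\begin{proof}
Condition the priors on the two events. This increases the total variation distance by at most $2\omega$. A valid interval meets $(-\infty,\tau_0]$ with probability at least $1-\alpha$ under the first mixture, and meets $[\tau_1,\infty)$ with probability at least $1-\alpha$ under the second. Under the first mixture it therefore meets both with probability at least the bracket above.
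\end{proof}

\begin{lemma}\label{lem:overlap}
Let $\varphi_A$ be the density of $\normal(0,\id+A)$. If $\|A\|_2,\|A'\|_2\le1/2$, then
\[
\int\frac{\varphi_A\varphi_{A'}}{\varphi_0}=\det(\id-AA')^{-1/2}\le\exp\Big\{\frac12\tr(AA')+\|AA'\|_F^2\Big\}\,.
\]
If $A=\left(\begin{smallmatrix}0&u\\u^\sT&0\end{smallmatrix}\right)$ and $A'=\left(\begin{smallmatrix}0&u'\\u'^\sT&0\end{smallmatrix}\right)$ for vectors $u,u'$, the integral equals $(1-\<u,u'\>)^{-1}$.
\end{lemma}
\begin{proof}
The identities follow from Gaussian integration. For the inequality, put $H=AA'$, expand $-\log\det(\id-H)=\sum_{l\ge1}\tr(H^l)/l$, and use $|\tr(H^l)|\le4^{2-l}\|H\|_F^2$ for $l\ge2$.
\end{proof}

The next bound holds even for $\Sigma=\id$ and is essentially known \cite{CG17,CCT17}. A short proof is in Appendix~\ref{app:param}.

\begin{lemma}\label{lem:param}
For all $a\in\reals^p$ and $m\le p$, we have $\ell^*(a)\ge c\,|a|_{(m)}\min(\sqrt m,s_0)/\sqrt n$.
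\end{lemma}

\subsection{Statement of main theorems}

\subsubsection{Lower and upper bounds}

\begin{thm}[Lower bound]\label{thm:lower}
Assume \eqref{eq:A} and $s_0\le p^\eta$ with $\eta<1/2$. Fix $\eps\in(0,1)$. For $1\le m\le s_0/2$, put $r=s_\Omega\sqrt m/s_0$. Let $\chi=1$ if $r\le\max(m^{-1/2},p^{-\eps})$ or $r\ge\eps\sqrt{\min(m,\log p)}$, and $\chi=(\log p)^{-1/2}$ otherwise. Then, for every $a\in\reals^p$,
\[
\ell^*(a)\ge c\,|a|_{(m)}\Big\{\sqrt{\frac mn}+\chi\,\lambda_n\lambda_N\min\big(s_\Omega m,s_0\sqrt m\big)\Big\}\,.
\]
\end{thm}

For $m=1$ we always have $\chi=1$, and we recover the term $\min(s_0,s_\Omega)$ of \cite{JM18}. The upper bound is expressed through the norm
\begin{align}\label{eq:Psi}
\Psi(a)=\inf_{a=b+b'+b''}\Big\{\frac{\|b\|_2+\|b'\|_2}{\sqrt n}+\lambda_n\lambda_N\big(s_\Omega\|b\|_1+s_*\|b'\|_2\big)+s_0\lambda_n\|b''\|_\infty\Big\}\,.
\end{align}
Let $Z=\Omega X^\sT w/\sqrt n$. This is the Gaussian term of the known-covariance expansion in \cite{JM18}.

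\begin{thm}[Upper bound]\label{thm:upper}
Under \eqref{eq:A}, we have $\ell^*(a)\le C\Psi(a)$ for every $a\in\reals^p$. If moreover $s_\Omega\sqrt{s_0}\log p=o(\sqrt N)$, there is a debiased estimator $\dth$ such that, for every $x>0$,
\begin{align}\label{eq:limit}
\sup_{\|a\|_2=1}\;\sup_{\gamma\in\Gamma}\;\prob_\gamma\Big(\big|\sqrt n\<a,\dth-\theta\>-\<a,Z\>\big|>x\Big)\to0\,.
\end{align}
\end{thm}

Define
\[
\psi(m)=\min\Big\{s_0\lambda_n,\;\sqrt{m/n}+\lambda_n\lambda_N\min\big(s_\Omega m,s_*\sqrt m\big)\Big\}\,.
\]
If $a$ has at most $m$ nonzero entries, then $\Psi(a)\le\|a\|_\infty\psi(m)$. The next theorem therefore contains Theorem~\ref{thm:intro2}.

\begin{thm}[Every contrast]\label{thm:all}
Assume \eqref{eq:A} and $s_0\le\min(n^{1-\eps},p^\eta)$ with $\eps>0$ and $\eta<1/3$. Then, for every $a\in\reals^p$,
\[
\frac{\Psi(a)}{(\log p)^3}\;\lesssim\;\frac{\max_{m\le p}|a|_{(m)}\psi(m)}{(\log p)^2}\;\lesssim\;\ell^*(a)\;\lesssim\;\Psi(a)\,.
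\]
\end{thm}

\subsubsection{The hardest contrast}

Let $a_\circ$ be the unit vector whose first $\lfloor s_0/2\rfloor$ entries are equal and positive, and whose other entries vanish.

\begin{coro}\label{coro:worst}
Assume \eqref{eq:A} and $s_0\le p^\eta$ with $\eta<1/2$. Fix $\eps>0$. Let $\chi=1$ if $s_\Omega\le\max(2,p^{-\eps}\sqrt{s_0})$ or $s_\Omega\ge\sqrt{s_0\log p}$, and $\chi=(\log p)^{-1/2}$ otherwise. Then
\[
\frac1{\sqrt n}+\chi\,\frac{s_*\log p}{\sqrt{nN}}\;\lesssim\;\ell^*(a_\circ)\;\le\;\sup_{\|a\|_2=1}\ell^*(a)\;\lesssim\;\frac1{\sqrt n}+\frac{s_*\log p}{\sqrt{nN}}\,.
\]
\end{coro}
\begin{proof}
We may assume $\eps\le1/2$. Apply Theorem~\ref{thm:lower} with $m=\lfloor s_0/2\rfloor\ge s_0/3$, and Theorem~\ref{thm:upper} with $b'=a$ in \eqref{eq:Psi}.
\end{proof}

\begin{coro}[Gaussian limit]\label{coro:limit}
Assume \eqref{eq:A}, $N=n$, $p\le n^{1/\eps}$ and $n^{1/2+\eps}\le s_0\le p^\eta$, with $\eps>0$ and $\eta<1/2$. An estimator satisfying \eqref{eq:limit} exists if and only if
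\[
s_0\,s_\Omega^2(\log p)^2=o(n)\,.
\]
If this condition fails, there is no estimator $\hv$ for which $\sqrt n(\hv-\<a_\circ,\theta\>)/\<a_\circ,\Omega a_\circ\>^{1/2}$ converges in law to $\normal(0,1)$ uniformly over the points of $\Gamma$ with $\sigma=1$.
\end{coro}

\begin{remark}\label{rem:rho}
The class in \cite{JM18} also imposes $\Sigma_{ii}\le1$ and $\|\Omega\|_\infty\le\rho$, and their Gaussian limit assumes a bound on $\|(\Sigma_{S,S})^{-1}\|_\infty$ for small sets $S$. Corollaries~\ref{coro:worst} and~\ref{coro:limit} remain true under all these restrictions, with both bounds equal to any constant $\rho>1$. Indeed, the designs in their lower bounds satisfy $\|\Omega-\id\|_\infty\to0$; see Section~\ref{sec:steps}. We make no such claim for Theorems~\ref{thm:all} and~\ref{thm:cov}.
\end{remark}

\section{Another application: one coordinate under sparse covariance}\label{sec:cov}

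Define $\Gamma^{\rm cov}(s_0,s_\Sigma)$ like $\Gamma$, but replace the condition on $\Omega$ by the requirement that each row of $\Sigma$ has at most $s_\Sigma$ nonzero off-diagonal entries. Let $\ell^*_{\rm cov}$ be the minimax expected length for $\theta_1$ over this class.

\begin{thm}\label{thm:cov}
Let $p\ge n$, $s_0\to\infty$, $s_0\log p=o(n)$, $s_0\le p^\eta$ with $\eta<1/2$, and $s_\Sigma\ge s_0^\eps$ with $\eps>0$. Let $\chi=1$ if $s_\Sigma\le p^{-\eps}\sqrt{s_0}$ or $s_\Sigma\ge\sqrt{s_0\log p}$, and $\chi=(\log p)^{-1/2}$ otherwise. Then
\[
\frac1{\sqrt n}+\chi\min\big(s_0,s_\Sigma\sqrt{s_0}\big)\frac{\log p}{\sqrt{nN}}\;\lesssim\;\ell^*_{\rm cov}\;\lesssim\;\frac1{\sqrt n}+\min\big(s_0,s_\Sigma\sqrt{s_0}\big)\frac{\log p}{\sqrt{nN}}\,.
\]
\end{thm}

The reason is that a sparse covariance can have an inverse whose first row is spread over order $s_0$ variables. The coefficient $\theta_1$ then behaves like the contrast $a_\circ$. The proof is in Appendix~\ref{app:cov}.

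\section{Proof of Theorem~\ref{thm:lower} (lower bound)}\label{sec:lower}

\subsection{Outline of the proof}

Let $G$ be the set of the $m$ largest coordinates of $a$. We hide $q$ variables among the remaining ones. Each has a small coefficient $\mu$ and is joined to $k$ random members of $G$ by edges of small weight $\nu$. The coefficients in $G$ are chosen to cancel the resulting correlation between $x_G$ and $y$, so they sum to $-qk\mu\nu$. We show that the data do not reveal the overall sign of $\theta$.

A direct second-moment calculation is awkward for two reasons. The covariance of $x_G$ depends nonlinearly on all the edges, and the degree constraint makes the edges dependent. We instead replace the hidden variables by noise one at a time, revealing at each step everything about the others. Each step costs about $p^{-1/2}$ in total variation. After the last step, $y$ is independent of the covariates.

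Section~\ref{sec:all} needs a version in which each hidden variable is the root of a tree, so we present that version. Theorem~\ref{thm:lower} uses only trees with one vertex.

\subsection{The prior}\label{sec:prior}

\noindent{\bf Trees.} Fix $\delta\in(0,1/2]$ with $C_{\min}<(1+\delta)^{-2}$ and $(1-\delta)^{-2}<C_{\max}$. Take the complete $D$-ary tree of depth $L\ge0$, with root $o$. It has $t=D^L$ leaves and $T\le(L+1)t$ vertices. Let $W_{uv}=\delta/\sqrt D$ if $v$ is a child of $u$, and $W_{uv}=0$ otherwise. Then $\|W\|_2\le\delta$. Put
\[
Q=(\id-W)^\sT(\id-W)\,,\qquad f=(\id-W^\sT)^{-1}e_o\,.
\]
The eigenvalues of $Q$ lie in $[(1-\delta)^2,(1+\delta)^2]$. Its off-diagonal entries join a vertex only to its parent, children and siblings. A row therefore has at most $2D$ nonzero off-diagonal entries, and a leaf row at most $D$. Also $\|f\|_2\le2$, and $f$ equals $\delta^L/\sqrt t$ on every leaf. If $L=0$, then $t=T=Q=f=1$.

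Outside $G$, form $P=\lfloor(p-m)/T\rfloor$ disjoint sets of $T$ coordinates, called \emph{slots}, and identify each with the tree. If $x^{(u)}$ is the restriction of $x$ to slot $u$, we call $z^{(u)}=(\id-W)x^{(u)}$ its \emph{innovation}. Observing $x^{(u)}$ is equivalent to observing $z^{(u)}$, and the two agree on the leaves.

\medskip
\noindent{\bf Edges.} Fix integers $q,k\ge1$ and numbers $\mu,\nu>0$. Put
\[
K=kt\,,\qquad\bar d=\lceil(2qK-1)/m\rceil\,,
\]
and assume $K\le m$. A \emph{pattern} is a matrix in $\{0,\nu\}^{m\times T}$ with exactly $k$ nonzero entries in each leaf column, none in the other columns, and at most one in each row.

Draw $B=[B_1,\dots,B_q]$ uniformly among the $q$-tuples of patterns for which every row of $B$ has at most $\bar d$ nonzero entries. Such tuples exist: $qK\le m\bar d$, so the rows can be filled cyclically. We have
\begin{align}\label{eq:Bnorm}
\|B\|_2^2\le\|BB^\sT\|_\infty\le\nu^2k\bar d\,.
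\end{align}
Independently, draw distinct slots $\pi(1),\dots,\pi(q)$ uniformly at random.

\medskip
\noindent{\bf The model.} Given $(B,\pi)$, generate one observation by
\begin{align}\label{eq:gen}
x_G\sim\normal\big(0,(\id-BB^\sT)^{-1}\big)\,,\qquad z^{(\pi(j))}=B_j^\sT x_G+\xi_j\,,\qquad y=\mu\sum_{j=1}^q\<f,\xi_j\>+w\,.
\end{align}
The vectors $\xi_j$, the noise $w$, the other innovations and any leftover coordinates are standard Gaussian. They are independent of each other and of $x_G$.

In the density of $x$, the terms involving $BB^\sT$ cancel. Omitting the leftover coordinates,
\begin{align}\label{eq:precision}
\<x,\Omega x\>=\|x_G\|_2^2+\sum_{u=1}^P\<x^{(u)},Qx^{(u)}\>-2\sum_{j=1}^q\<x_G,B_jx^{(\pi(j))}\>\,.
\end{align}
The off-diagonal row sparsity of $\Omega$ is thus at most $\max(\bar d,k)$ if $L=0$, and at most $\max(\bar d,k+D,2D)$ in general.

Since $\<f,\xi_j\>=x_o^{(\pi(j))}-\<B_jf,x_G\>$, the observation follows \eqref{eq:model} with $\sigma=1$. The vector $\theta$ equals $\mu$ at the $q$ selected roots, equals $-v$ on $G$, and vanishes elsewhere, where
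\begin{align}\label{eq:v}
v=\mu\sum_jB_jf\ge0\,,\qquad\|v\|_1=\delta^Lqk\sqrt t\,\mu\nu\,,\qquad\|v\|_\infty\le\frac{\bar d\mu\nu}{\sqrt t}\,.
\end{align}
Call this prior $\Pi$. For any prior, a superscript minus denotes its image under $\theta\mapsto-\theta$. The corresponding law of the data is obtained by the map $y\mapsto-y$.

\begin{propo}[Indistinguishability]\label{propo:hide}
Assume \eqref{eq:A}. For each $\eps_0>0$ and each sufficiently small constant $c_0>0$, depending on $\eps_0$, the following holds. Let $\mu=\sqrt{c_0}\,\lambda_n$ and $\beta=N\nu^2$, and suppose that
\begin{itemize}
\item[(C1)] $K\le m\le p/2$ and $q^2T\le p^{1-\eps_0}$;
\item[(C2)] $\beta\le\log p$ and $\nu^2k(K+\bar d)\to0$;
\item[(C3)] $\min\big\{\beta K,\;(Kk/m)(e^{4\beta}-1)\big\}\le c_0\log p$.
\end{itemize}
Then the eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$ under $\Pi$, and $\TV(\prob_\Pi,\prob_{\Pi^-})\to0$.
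\end{propo}

\subsection{Technical steps}\label{sec:steps}

We first deduce Theorem~\ref{thm:lower}. Its first term is given by Lemma~\ref{lem:param}. Changing the sign of a covariate preserves $\Gamma$, so we may assume that $a\ge0$ on $G$ and $a\le0$ off $G$. Take $L=0$. By \eqref{eq:v}, under $\Pi$,
\begin{align}\label{eq:sep}
\<a,\theta\>\le-|a|_{(m)}\Delta\,,\qquad\Delta=qk\mu\nu\asymp qk\sqrt{\frac{\beta}{\log p}}\;\lambda_n\lambda_N\,.
\end{align}
Under $\Pi^-$ we have $\<a,\theta\>\ge|a|_{(m)}\Delta$. Let $\eps_0=1-2\eta$, and let $c>0$ be small in terms of $c_0$ and $\eps$. We choose $q,k,\beta$ as follows.

\medskip
\noindent$\bullet$ \emph{Case $s_\Omega m\le s_0$, that is, $r\le m^{-1/2}$.} Take $k=1$, $q=\lceil s_\Omega m/2\rceil$ and $\beta=c\log p$. The first alternative in (C3) holds, and $\Delta\asymp s_\Omega m\lambda_n\lambda_N$.

\medskip
\noindent$\bullet$ \emph{Case $s_\Omega m>s_0$.} Take
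\[
q=\lfloor s_0/2\rfloor\,,\qquad k=\big\lfloor\min\big(s_\Omega m/s_0,\;m,\;\sqrt{m\log p}\big)\big\rfloor\ge1\,.
\]

If $r\le p^{-\eps}$, take $\beta=c\log p$. Here $k=\lfloor r\sqrt m\rfloor$, so $k^2/m\le p^{-2\eps}$ and the second alternative in (C3) holds. Again $\Delta\asymp s_\Omega m\lambda_n\lambda_N$.

If $r>p^{-\eps}$, take $\beta=c\max(1,(\log p)/k)$. The first alternative in (C3) holds when $k\le\log p$. The second holds otherwise, because $k^2/m\le\log p$. Since $\beta\ge c$ and $qk\gtrsim\min(s_\Omega m,s_0\sqrt m)$, we obtain the required value of $\Delta$ with $\chi=(\log p)^{-1/2}$. If in addition $r\ge\eps\sqrt{\min(m,\log p)}$, then $k\gtrsim\min(m,\sqrt{m\log p})$. Hence $\beta k^2\gtrsim m\log p$ and $\Delta\gtrsim s_0\sqrt m\,\lambda_n\lambda_N$.

\medskip
In all cases $m+q\le s_0$, $k\le s_\Omega$ and $2qk-1\le ms_\Omega$. The last inequality gives $\bar d\le s_\Omega$, so both sparsity constraints hold. Condition (C1) holds because $q\le s_0\le p^\eta$. In all cases we also have $\beta\le\log p$ and $\beta k^2\le m\log p$. Since $\bar d\le1+2qk/m$, it follows that
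\[
\nu^2k(k+\bar d)\le\frac{2(m+q)\log p}N\to0\,,
\]
which is (C2). Proposition~\ref{propo:hide}, Lemma~\ref{lem:two} and \eqref{eq:sep} now prove Theorem~\ref{thm:lower}.

For Remark~\ref{rem:rho}, note that $m=\lfloor s_0/2\rfloor$ gives $\bar d\lesssim k$. Thus $\|\Omega-\id\|_\infty\lesssim\nu k\le\sqrt m\,\lambda_N\to0$. By Neumann series, $\|\Sigma-\id\|_\infty\to0$ and $\max_S\|(\Sigma_{S,S})^{-1}\|_\infty\to1$. Rescaling the covariates by a deterministic factor $1-o(1)$ gives $\Sigma_{ii}\le1$.

\begin{proof}[Proof of Corollary~\ref{coro:limit}]
Sufficiency is part of Theorem~\ref{thm:upper}. Since \eqref{eq:limit} implies the stated convergence in law, it remains to prove the last assertion.

Pass to a subsequence on which $s_\Omega\sqrt{s_0}\log p/\sqrt n$ is bounded away from zero. This remains true if we decrease $s_\Omega$ to $\min(s_\Omega,\lceil\sqrt{n/s_0}\rceil)$, which only shrinks $\Gamma$. For $m=\lfloor s_0/2\rfloor$ we then have $r\le2\sqrt n/s_0\le2p^{-\eps^2}$. The construction above therefore applies with $\chi=1$. It gives $\sqrt n\<a_\circ,\theta\>\le-c'$ under $\Pi$ and $\sqrt n\<a_\circ,\theta\>\ge c'$ under $\Pi^-$, for some fixed $c'>0$.

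Let $\Phi$ be the standard Gaussian distribution function. Uniform asymptotic normality would give
\[
\prob_\Pi(\hv\le0)-\prob_{\Pi^-}(\hv\le0)\ge2\Phi\big(c'\sqrt{C_{\min}}\big)-1-o(1)\,.
\]
This contradicts Proposition~\ref{propo:hide}.
\end{proof}

\subsection{Proof of Proposition~\ref{propo:hide} (indistinguishability)}\label{sec:hide}

The claim on eigenvalues follows from \eqref{eq:Bnorm}, \eqref{eq:precision} and (C2). For the main claim we need a bound on the overlap of two patterns.

\begin{lemma}\label{lem:pattern}
Let $U\subseteq G$ with $|U|\ge\max(K,m/2)$, and let $b$ be uniform among the patterns whose nonzero rows lie in $U$. Let $S$ be a symmetric matrix with nonnegative entries and $\|S\|_\infty\le2$. Under (C3), for every pattern $b'$,
\[
\E_b\exp\big\{2N\,\tr(b^\sT Sb')\big\}\le p^{6c_0}\,.
\]
\end{lemma}
\begin{proof}
The entries of $g=Sb'/\nu$ lie in $[0,2]$ and sum to at most $2K$. The exponent equals $2\beta\sum_{i,l}g_{il}\one\{b_{il}\ne0\}$, which is at most $4\beta K$.

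For a second bound, any $j$ specified entries of $b$ are all nonzero with probability at most
\[
\frac{k^j}{|U|(|U|-1)\cdots(|U|-j+1)}\le\Big(\frac{ek}{|U|}\Big)^j\le\Big(\frac{2ek}m\Big)^j\,,
\]
and with probability zero if $j>|U|$. Expand the product $\prod_{i,l}[1+(e^{2\beta g_{il}}-1)\one\{b_{il}\ne0\}]$ and apply this bound to each term. The expectation is at most
\[
\exp\Big\{\frac{2ek}m\sum_{i,l}(e^{2\beta g_{il}}-1)\Big\}\le\exp\Big\{\frac{2eKk}m(e^{4\beta}-1)\Big\}\,,
\]
where we used convexity on $[0,2]$. One of the two bounds is at most $p^{6c_0}$ by (C3).
\end{proof}

\noindent$\bullet$ \emph{Erasing the slots.} Generate the data from $\Pi$. Then overwrite the innovations of slots $\pi(1),\dots,\pi(j)$, in all $N$ observations, by fresh standard Gaussians. Leave the responses unchanged. Call the resulting law $\Q_j$.

We have $\Q_0=\prob_\Pi$. Under $\Q_q$, the responses are centered Gaussian and independent of the covariates, by \eqref{eq:gen}. So $\Q_q$ is invariant under $y\mapsto-y$, and
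\begin{align}\label{eq:hybrid}
\TV(\prob_\Pi,\prob_{\Pi^-})\le2\sum_{j=1}^q\TV(\Q_{j-1},\Q_j)\,.
\end{align}

\noindent$\bullet$ \emph{One step.} Fix $j$. For every $l\ne j$, condition on $B_l$, on $\pi(l)$ and on the $N$ copies of $\xi_l$. These variables have the same law in both experiments, so it suffices to bound the conditional distance uniformly.

Conditionally, $\pi(j)$ is uniform on the $P'=P-q+1$ remaining slots. Independently, $B_j$ is uniform among the patterns supported on the set $U$ of rows that have fewer than $\bar d$ nonzero entries in the other patterns. Since $2(q-1)K<m\bar d$, we have $|U|\ge m/2$. Also $|U|\ge K$, since $U$ supports $B_j$. Put
\[
S=\Big(\id-\sum_{l\ne j}B_lB_l^\sT\Big)^{-1}\,.
\]
By \eqref{eq:Bnorm} and the Neumann series, $S$ has nonnegative entries and $\|S\|_\infty\le2$.

In both experiments, each slot $\pi(l)$ with $l\ne j$ holds either fresh noise or the same known function of $x_G$. These slots and the leftover coordinates can be discarded. We may also replace each response by
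\[
y'=y-\mu\sum_{l\ne j}\<f,\xi_l\>=\mu\<f,\xi_j\>+w\,.
\]
Let $\mathcal V$ collect the $N$ copies of $x_G$ and the $n$ copies of $y'$. Let $E_u$ collect the innovations of slot $u$.

Define a reference law $\prob_0$ under which these variables are all independent, with $x_G\sim\normal(0,S)$, $y'\sim\normal(0,\varsigma^2)$ and standard Gaussian innovations. Here $\varsigma^2=1+\mu^2\|f\|_2^2$. Let $\Lambda_b$ be the likelihood ratio of $(\mathcal V,E_{\pi(j)})$ under \eqref{eq:gen} with $B_j=b$, relative to $\prob_0$, and put $\Lambda=\E_b\Lambda_b$. The two conditional laws have $\prob_0$-densities
\[
\frac1{P'}\sum_u\Lambda(\mathcal V,E_u)\qquad\text{and}\qquad\E_0[\Lambda\mid\mathcal V]\,.
\]
Given $\mathcal V$, the first is an average of $P'$ independent terms, and the second is their common mean. By Cauchy--Schwarz, the conditional distance is at most
\begin{align}\label{eq:step}
\frac12\sqrt{\E_0[\Lambda^2]/P'}\,,\qquad\text{where}\quad\E_0[\Lambda^2]=\E_{b,b'}\E_0[\Lambda_b\Lambda_{b'}]
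\end{align}
and $b,b'$ are independent copies of $B_j$.

\medskip
\noindent$\bullet$ \emph{The second moment.} Put $V=S^{1/2}b$ and $H=(\id-VV^\sT)^{-1}$. Given $B_j=b$, the vector $(S^{-1/2}x_G,z^{(\pi(j))})$ has covariance $\id+A_b$, with
\[
A_b=\begin{pmatrix}H-\id&HV\\V^\sT H&V^\sT HV\end{pmatrix}\,.
\]
The columns of $b$ are orthogonal, so $\|V\|_2^2\le2k\nu^2\to0$ and $\|V\|_F^2\le2K\nu^2$. The diagonal blocks of $A_b$ therefore have Frobenius norm $O(\sqrt{Kk}\,\nu^2)$, and $\|HV-V\|_F=O(k\sqrt K\nu^3)$. Consequently
\[
\frac12\tr(A_bA_{b'})=\tr(b^\sT Sb')+O(Kk\nu^4)\,,\qquad\|A_bA_{b'}\|_F^2\le\|A_b\|_2^2\|A_{b'}\|_F^2=O(Kk\nu^4)\,.
\]

A labeled observation has the extra coordinate $y'/\varsigma$. It is uncorrelated with $x_G$, and its covariance with the innovation is $\mu f/\varsigma$. Thus $A_b$ is replaced by $A_b+F$, where $F$ is supported on the new row and column and $\|F\|_F^2\le8\mu^2$. We have
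\begin{align*}
\tr\big((A_b+F)(A_{b'}+F)\big)&=\tr(A_bA_{b'})+\|F\|_F^2\,,\\
\|(A_b+F)(A_{b'}+F)\|_F^2&\le2\|A_bA_{b'}\|_F^2+O(\mu^2)\,.
\end{align*}
Applying Lemma~\ref{lem:overlap} to each observation gives, for an absolute constant $C$,
\[
\log\E_0[\Lambda_b\Lambda_{b'}]\le N\,\tr(b^\sT Sb')+CNKk\nu^4+Cn\mu^2\,.
\]
By (C2), $NKk\nu^4=\beta\cdot Kk\nu^2=o(\log p)$. Also $n\mu^2=c_0\log p$ and $\tr(b^\sT Sb')\ge0$. Lemma~\ref{lem:pattern} now yields $\E_0[\Lambda^2]\le p^{\eps_0/2}$ if $c_0$ is small.

Finally, (C1) gives $P'\ge p/(4T)$. By \eqref{eq:hybrid} and \eqref{eq:step},
\[
\TV(\prob_\Pi,\prob_{\Pi^-})\le2\sqrt{q^2T\,p^{\eps_0/2-1}}\le2p^{-\eps_0/4}\,.
\]
This completes the proof.

\section{Proof of Theorem~\ref{thm:all} (every contrast)}\label{sec:all}

When $|G|>s_0$, the vector $\theta_G=-v$ has too many nonzero entries. We replace it by $\zeta-v$, where $\zeta_i=v_i$ for most $i$ and the low-order moments of $\zeta_i$ do not depend on $v_i$. The following lemma is proved in Appendix~\ref{app:moment}.

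\begin{lemma}\label{lem:moment}
Let $J\ge1$ be an integer, $\tau>0$ and $\omega\in(0,1)$. There are centered probability laws ${\sf m}_x$ on $[-\tau,\tau]$, indexed by $|x|\le\omega\tau/(4J^2)$, such that ${\sf m}_0$ is symmetric, ${\sf m}_x(\{x\})=1-\omega$, and
\[
\TV\big({\sf m}_x*\normal(0,\varsigma^2),\;{\sf m}_0*\normal(0,\varsigma^2)\big)\le e^{-J}\qquad\text{whenever }\tau^2/\varsigma^2\le J/e^3\,.
\]
\end{lemma}

The last inequality of Theorem~\ref{thm:all} is Theorem~\ref{thm:upper}. For the first, split $a$ into blocks of ranks $2^l,\dots,2^{l+1}-1$. Since $\Psi$ is a norm, $\Psi(a)\le\sum_l|a|_{(2^l)}\psi(2^l)$, and there are $O(\log p)$ terms.

For the middle inequality, let $m$ maximize $|a|_{(m)}\psi(m)$, and normalize so that $|a|_{(m)}=1$. Since $\psi(j)/j$ is nonincreasing,
\begin{align}\label{eq:flat}
1\le|a|_{(j)}\le2\qquad\text{for }m/2<j\le m\,.
\end{align}
We must show that $\ell^*(a)\gtrsim\psi(m)/(\log p)^2$.

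\medskip
\noindent$\bullet$ \emph{Reductions.} If $s_*\le\sqrt N\log p$, then $\psi(m)\le2(\log p)^2\min(\sqrt m,s_0)/\sqrt n$, and Lemma~\ref{lem:param} suffices. If $m\le s_0$, then Theorem~\ref{thm:lower}, applied with $\min(m,\lfloor s_0/2\rfloor)\ge m/3$ coordinates, suffices.

Assume therefore that $s_*>\sqrt N\log p$ and $m>s_0$. Then $s_0\ge\sqrt n$ and $s_\Omega\ge n^{\eps/2}$. For a small constant $c_1$, put
\[
\Delta(x)=s_*\lambda_n\sqrt{\frac xN}\,,\qquad m_1=\min\Big\{\frac m2,\;\frac{c_1s_0^2N}{s_*^2(\log p)^4}\Big\}\le s_0^2\,.
\]
We have $\psi(m)\le\min\{s_0\lambda_n,2\sqrt{\log p}\,\Delta(m)\}$, and hence $\Delta(m_1)\gtrsim\psi(m)/(\log p)^2$. It is enough to prove $\ell^*(a)\gtrsim\Delta(m_1)$. Theorem~\ref{thm:lower} with $\lfloor s_0/2\rfloor$ coordinates gives $\ell^*(a)\gtrsim\Delta(s_0)$, so we may assume $m_1>s_0$.

\medskip
\noindent$\bullet$ \emph{Spreading the bias.} Let $G$ consist of $\bar m=\lfloor m_1\rfloor$ coordinates with ranks in $(m/2,m]$. As before, assume $a\ge0$ on $G$ and $a\le0$ off $G$. Use the prior of Section~\ref{sec:prior}, with $\bar m$ in place of $m$ and
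\[
L=\lceil4/\eps\rceil,\qquad D=\big\lfloor(\bar m/s_0)^{1/L}\big\rfloor,\qquad q=\lfloor s_0/2\rfloor,\qquad k=\Big\lfloor\frac{s_*}{2\sqrt{s_0}}\Big\rfloor,\qquad\beta=1\,.
\]
Then $2^{-L}\bar m/s_0\le t\le\bar m/s_0$ and $\bar d\le k$. Also $1\le k\le s_\Omega/2$ and $D\le n^{\eps/4}\le s_\Omega/2$. So $\Omega$ has the required row sparsity.

Next, $Kk=tk^2\le\bar m s_*^2/(4s_0^2)\le\bar m/4$, which gives (C3) and $K\le\bar m$. Moreover $\bar m\le s_0^2\le p/2$ and $q^2T\le(L+1)s_0^3$, so (C1) holds with $\eps_0=(1-3\eta)/2$. Finally, $\nu^2Kk\le c_1/(\log p)^4$ and $\bar d\le K$, which gives (C2). Proposition~\ref{propo:hide} applies. By \eqref{eq:v},
\begin{align}\label{eq:vdense}
\|v\|_1\asymp\Delta(\bar m)\,,\qquad\|v\|_\infty\le\frac{C\Delta(\bar m)}{\bar m}\le\frac{C\sqrt{c_1}\,s_0\lambda_n}{\bar m(\log p)^2}\,,
\end{align}
where $C$ does not depend on $c_1$.

\medskip
\noindent$\bullet$ \emph{Restoring sparsity.} Take $J=\lceil2\log p\rceil$, $\tau^2=J/(2e^3C_{\max}n)$ and $\omega=s_0/(4\bar m)$. By \eqref{eq:vdense}, $\|v\|_\infty\le\omega\tau/(4J^2)$ if $c_1$ is small. Given $(B,\pi)$, draw $\zeta_i\sim{\sf m}_{v_i}$ independently for $i\in G$, and set $\theta_G=\zeta-v$. Call the resulting prior $\Pi_1$.

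The number of nonzero entries of $\theta_G$ is binomial with mean $s_0/4$. So $\|\theta\|_0\le s_0$ with probability tending to one. By \eqref{eq:flat}, the sum $\<a_G,\zeta\>$ is conditionally centered, with variance at most $4\bar m\tau^2\lesssim\bar m\lambda_n^2$. This is $o(\Delta(\bar m)^2)$, because $s_*>\sqrt N\log p$. Hence
\[
\<a,\theta\>\le\<a_G,\zeta\>-\|v\|_1\le-\|v\|_1/2
\]
with probability tending to one.

\medskip
\noindent$\bullet$ \emph{Indistinguishability.} Define $\Pi_2$ like $\Pi_1$, but with $\zeta_i\sim{\sf m}_0$. Condition on $(B,\pi)$ and on all covariates. With probability tending to one, every column $\widetilde x_i$ of $X$ satisfies $\|\widetilde x_i\|_2^2\le2C_{\max}n$.

On this event, change the laws of the $\zeta_i$ one at a time. Given the other entries of $\zeta$, the response is a known vector plus $\zeta_i\widetilde x_i+w$. A sufficient statistic is $\zeta_i$ plus Gaussian noise of variance $\|\widetilde x_i\|_2^{-2}$. By Lemma~\ref{lem:moment}, each change costs at most $p^{-2}$. Thus $\TV(\prob_{\Pi_1},\prob_{\Pi_2})\to0$, and the same holds for the mirrored priors.

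Since ${\sf m}_0$ is symmetric, one and the same Markov kernel, $y\mapsto y+X_G\zeta$, sends $\prob_\Pi$ to $\prob_{\Pi_2}$ and $\prob_{\Pi^-}$ to $\prob_{\Pi_2^-}$. Therefore $\TV(\prob_{\Pi_1},\prob_{\Pi_1^-})\to0$. Lemma~\ref{lem:two} gives $\ell^*(a)\gtrsim\|v\|_1\asymp\Delta(m_1)$, as required.

\section{Proof of Theorem~\ref{thm:upper} (upper bound)}\label{sec:upper}

We use the following standard facts \cite{BRT09,RZ13,BC13}. Consider a regression with $n'$ observations, dimension at most $p$ and sparsity at most $s$, where $s\ge1$ and $s\log p=o(n')$. Let the design be Gaussian with covariance spectrum in $[C_{\min},C_{\max}]$, and let the noise be independent Gaussian with variance at most $C_{\max}$. Run the Lasso with penalty $\lambda=C_0\sqrt{(\log p)/n'}$, for a large constant $C_0$. With probability at least $1-Cp^{-3}$, its error $h=\hth-\theta$ satisfies
\begin{align}\label{eq:lasso}
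\|h\|_1\le Cs\lambda\,,\qquad\|h\|_2+\frac{\|Xh\|_2}{\sqrt{n'}}\le C\sqrt s\,\lambda\,,\qquad\|\hth\|_0\le Cs\,.
\end{align}
We also need a population version of the optimality conditions. Bounds of this kind underlie \cite{BZ22}; Appendix~\ref{app:kkt} gives a direct proof.

\begin{lemma}\label{lem:kkt}
In the same setting, $\|\Sigma h\|_\infty\le C\lambda$ with probability at least $1-Cp^{-2}$.
\end{lemma}

Let $\kappa=1/4$. Let $I_1$ index $\lceil\kappa n\rceil$ labeled observations. Let $I_2$ index $\lceil\kappa n\rceil$ other labeled observations and $\lceil\kappa(N-n)\rceil$ unlabeled ones. Let $I_3$ index the $n_3$ remaining labeled observations. Compute the Lasso on $I_1$ and, for $u\in\reals^p$, define
\[
\hv(a,u)=\<a,\hth\>+\frac1{n_3}\sum_{i\in I_3}\<u,x_i\>\big(y_i-\<x_i,\hth\>\big)\,.
\]
Writing $\hSigma_I$ for the sample covariance on $I$, the error is
\begin{align}\label{eq:err}
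\hv(a,u)-\<a,\theta\>=\frac1{n_3}\sum_{i\in I_3}\<u,x_i\>w_i+\<a-\hSigma_{I_3}u,h\>\,.
\end{align}
We use three choices of $u$. The bounds below hold with probability tending to one, uniformly over $\Gamma$ and $a$.

\medskip
\noindent$\bullet$ \emph{No correction.} For $u=0$, the error is at most $Cs_0\lambda_n\|a\|_\infty$ in absolute value.

\medskip
\noindent$\bullet$ \emph{Node-wise correction, when $s_\Omega\log p=o(N)$.} On $I_2$, regress each covariate on the others by the Lasso. By \eqref{eq:lasso}, the coefficient errors are $O(s_\Omega\lambda_N)$ in $\ell_1$. The mean squared residuals estimate $1/\Omega_{ii}$ within $O(\sqrt{s_\Omega}\lambda_N)$. Each row of $\Omega$ has $\ell_1$ norm $O(\sqrt{s_\Omega})$. The resulting estimate $M$ therefore satisfies $\|M-\Omega\|_\infty\le Cs_\Omega\lambda_N$.

As in \cite{Yua10}, let $\hOmega$ be a symmetric matrix closest to $M$ in $\|\cdot\|_\infty$. By symmetry, the $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms of $\hOmega-\Omega$ are all $O(s_\Omega\lambda_N)$.

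Take $u=\hOmega a$ and condition on the data in $I_1\cup I_2$. The mean of \eqref{eq:err} is $\<(\Omega-\hOmega)a,\Sigma h\>$. By Lemma~\ref{lem:kkt} and \eqref{eq:lasso}, its absolute value is at most
\begin{align}\label{eq:bias}
C\lambda_n\lambda_N\min\big(s_\Omega\|a\|_1,\;s_\Omega\sqrt{s_0}\|a\|_2\big)\,.
\end{align}
The standard deviation is at most $C\|u\|_2/\sqrt n\le C(1+s_\Omega\lambda_N)\|a\|_2/\sqrt n$. The second part of this bound is absorbed in \eqref{eq:bias}.

\medskip
\noindent$\bullet$ \emph{Correction without sparsity of $\Omega$.} Let $I=\{1,\dots,N\}\setminus I_1$. Choose $u$ to minimize
\[
\frac1{|I|}\sum_{i\in I}\<u,x_i\>^4\qquad\text{subject to}\qquad\|\hSigma_Iu-a\|_\infty\le C\lambda_N\|a\|_2\,,
\]
and set $u=0$ if the constraint is infeasible. By Bernstein's inequality, $\Omega a$ is feasible. By Chebyshev's inequality, its objective value is $O(\|a\|_2^4)$, and likewise $|I|^{-1}\sum_{i\in I}\<h,x_i\>^4=O(\|h\|_2^4)$.

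By strict convexity, the numbers $\<u,x_i\>$ are unique and do not depend on the ordering of the vectors in $I$. Condition on $h$ and on this unordered collection. The vectors indexed by $I_3$ are then a simple random sample from it. The mean of \eqref{eq:err} is $\<a-\hSigma_Iu,h\>$, which is $O(s_0\lambda_n\lambda_N\|a\|_2)$. By Cauchy--Schwarz, the variance is at most
\[
\frac1{n_3|I|}\sum_{i\in I}\<u,x_i\>^2\big(1+\<h,x_i\>^2\big)\le\frac{C\|a\|_2^2}n\,.
\]

\medskip
Now take a nearly optimal decomposition $a=b+b'+b''$ in \eqref{eq:Psi}. Use no correction for $b''$. Use the node-wise correction for $b$ if $s_\Omega\le s_0$, and for $b'$ if $s_\Omega\le\sqrt{s_0}$. In the remaining cases use the third correction. By Chebyshev's inequality, the sum of the three estimates is within $C\Psi(a)$ of $\<a,\theta\>$ with probability at least $1-\alpha$. This proves $\ell^*(a)\lesssim\Psi(a)$.

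For \eqref{eq:limit}, define
\[
\dth=\hth+\frac1{n_3}\hOmega\sum_{i\in I_3}x_i\big(y_i-\<x_i,\hth\>\big)\,,
\]
so that $\<a,\dth\>=\hv(a,\hOmega a)$ for every $a$. Let $\kappa\to0$ so slowly that $s_0\log p=o(\kappa n)$ and $s_\Omega\sqrt{s_0}\log p=o(\kappa\sqrt N)$. Then $\|h\|_2$, $\|\hOmega-\Omega\|_2$ and $\sqrt n\|h\|_2\|\hOmega-\Omega\|_2$ all tend to zero in probability.

For a unit vector $a$, subtract $n_3^{-1}\sum_{i\in I_3}\<\Omega a,x_i\>w_i$ from \eqref{eq:err}. The difference has conditional mean and standard deviation $o_P(n^{-1/2})$. The subtracted term, multiplied by $\sqrt n$, differs from $\<a,Z\>$ by a centered variable of variance $O(\kappa)$. All these bounds are uniform in $a$ and $\gamma$, which proves \eqref{eq:limit}.

\appendix

\section{Proof of Lemma~\ref{lem:param}}\label{app:param}

Let $G$ index the $m$ largest entries of $a$, and assume $a\ge0$ on $G$. Put $k=\lfloor\min(\sqrt m,s_0)\rfloor$ and $\Sigma=\id$. The first prior is the point $\theta=0$, $\sigma=1$. Under the second, $\theta$ equals $c/\sqrt n$ on a uniformly random $k$-subset $A$ of $G$ and vanishes elsewhere, and $\sigma^2=1-kc^2/n$. The unlabeled data have the same law under both.

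By Lemma~\ref{lem:overlap} and the binomial bound on hypergeometric moment generating functions, one plus the chi-squared divergence between the mixtures equals
\[
\E(1-\<\theta,\theta'\>)^{-n}\le\E e^{2c^2|A\cap A'|}\le\exp\Big\{\frac{k^2}m(e^{2c^2}-1)\Big\}\,.
\]
For small $c$, the total variation distance is at most $1/2-\alpha$. Lemma~\ref{lem:two} applies with $\tau_0=0$ and $\tau_1=ck|a|_{(m)}/\sqrt n$.

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

By scaling, take $\tau=1$. Let ${\sf a}$ be the arcsine law on $[-1,1]$, and let $\mathcal T_l$ be the Chebyshev polynomials. Define
\[
g_x(z)=2\sum_{l=1}^J\big(\mathcal T_l(x)-\mathcal T_l(0)\big)\mathcal T_l(z)\,,\qquad{\sf m}_x=(1-\omega)\delta_x+\big(\omega-(1-\omega)g_x\big)\,{\sf a}\,,
\]
where $\delta_x$ is the point mass at $x$. Since $|\mathcal T_l(x)-\mathcal T_l(0)|\le l|\arcsin x|\le2l|x|$, we have $|g_x|\le4J^2|x|\le\omega$. Also $g_x$ has ${\sf a}$-mean zero. Thus ${\sf m}_x$ is a probability law, and ${\sf m}_0$ is symmetric.

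By orthogonality, $\int\mathcal T_l\,{\rm d}{\sf m}_x=(1-\omega)\mathcal T_l(0)$ for $1\le l\le J$. So ${\sf m}_x$ and ${\sf m}_0$ have the same first $J$ moments. In particular ${\sf m}_x$ is centered.

The likelihood ratio of $\normal(u,1)$ to $\normal(0,1)$ is $\sum_lu^l\mathcal H_l/l!$, where the Hermite polynomials satisfy $\E|\mathcal H_l|\le\sqrt{l!}$ under $\normal(0,1)$. The terms with $l\le J$ cancel between the two mixtures. With $R=\tau/\varsigma$, their distance is at most
\[
\sum_{l>J}\frac{R^l}{\sqrt{l!}}\le\sum_{l>J}\Big(\frac{eR^2}l\Big)^{l/2}\le\sum_{l>J}e^{-l}\le e^{-J}\,.
\]

\section{Proof of Lemma~\ref{lem:kkt}}\label{app:kkt}

Write $n$ for $n'$. Fix $j$, let $z$ be the $j$-th column of $X$, and put $u=\Sigma e_j/\Sigma_{jj}$. Then $X=zu^\sT+X^\perp$, where $X^\perp$ is independent of $z$ and has zero $j$-th column. Let $z'$ be an independent copy of $z$, and put $X'=z'u^\sT+X^\perp$. Let $h'$ be the Lasso error for the data $(X',X'\theta+w)$. Set
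\[
r=w-Xh\,,\qquad r'=w-X'h'\,,\qquad\tau=\<u,h\>\,,\qquad\tau'=\<u,h'\>\,.
\]

The subdifferential of the $\ell_1$ norm is monotone, so $\<X^\sT r-X'^\sT r',h-h'\>\ge0$. Substitute
\[
X(h-h')=r'-r-\tau'(z-z')\,,\qquad X'(h-h')=r'-r-\tau(z-z')\,.
\]
This gives
\[
\|r-r'\|_2^2\le\tau\<r',z-z'\>-\tau'\<r,z-z'\>\,.
\]

The estimates that follow hold with probability at least $1-Cp^{-3}$. The optimality conditions give $|\<r,z\>|,|\<r',z'\>|\le n\lambda$. The vector $z'$ is independent of $r$, and $z$ is independent of $r'$. Both residuals have norm $O(\sqrt n)$ by \eqref{eq:lasso}, so the two cross products are $O(n\lambda)$ as well. Hence
\begin{align}\label{eq:rr}
\|r-r'\|_2^2\le Cn\lambda(|\tau|+|\tau'|)\,.
\end{align}

On the other hand, $r'-r=X^\perp(h-h')+\tau z-\tau'z'$, and $h-h'$ has at most $2Cs$ nonzero entries. Take a union bound over all sets of at most that many columns of $X^\perp$. By chi-squared tail bounds, the projections of $z$ and $z'$ on the span of any such set have norm $O(\sqrt{s\log p})=o(\sqrt n)$. The smallest singular value of $[z,z']$ is at least $c\sqrt n$. Projecting away the relevant span, we obtain
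\[
\|r-r'\|_2\ge c\sqrt n\,(|\tau|+|\tau'|)\,.
\]
Together with \eqref{eq:rr}, this gives $|(\Sigma h)_j|=\Sigma_{jj}|\tau|\le C\lambda$. A union bound over $j$ finishes the proof.

\section{Proof of Theorem~\ref{thm:cov}}\label{app:cov}

\noindent$\bullet$ \emph{Upper bound.} The third correction in Section~\ref{sec:upper} uses no structure of $\Sigma$, and gives length $O(n^{-1/2}+s_0\lambda_n\lambda_N)$. Suppose that $s_\Sigma\le\sqrt{s_0}$. Threshold the off-diagonal entries of $\hSigma_{I_2}$ at $C\lambda_N$, as in \cite{BL08}. With probability tending to one, the result $\widetilde\Sigma$ vanishes off the support of $\Sigma$ and is entrywise within $O(\lambda_N)$ of it. Then $\|\widetilde\Sigma-\Sigma\|_2\le Cs_\Sigma\lambda_N\to0$.

Take $a=e_1$ and $u=\widetilde\Sigma^{-1}e_1$ in \eqref{eq:err}. The conditional mean is $\<(\widetilde\Sigma-\Sigma)u,h\>=O(s_\Sigma\sqrt{s_0}\lambda_n\lambda_N)$, and the conditional variance is $O(1/n)$.

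\medskip
\noindent$\bullet$ \emph{The prior.} The term $n^{-1/2}$ in the lower bound follows from Appendix~\ref{app:param}, where $\Sigma=\id$. For the other term, take a single tree with
\[
L=\lceil2/\eps\rceil\,,\qquad D=\big\lfloor(s_0/(2L+2))^{1/L}\big\rfloor\,,
\]
whose root is coordinate $1$. Let $G$ be its set of $m=D^L\asymp s_0$ leaves. The tree has at most $s_0/2$ vertices, and $D\le s_\Sigma/2$ for large $n$.

Each coordinate outside the tree is a slot of size one. Choose $q,k,\mu,\nu$ as in Section~\ref{sec:steps}, with $\lfloor s_\Sigma/2\rfloor$ in place of $s_\Omega$. Draw $B\in\reals^{m\times q}$ and $\pi$ as before.

Let $z$ be a vector indexed by the tree. Let $z$, the slot variables and $y$ be centered and jointly Gaussian, with unit variances and
\[
{\rm Cov}(z_G,x_{\pi(j)})=B_j\,,\qquad{\rm Cov}(y,x_{\pi(j)})=\mu\,.
\]
All other covariances are zero. This covariance matrix is within $\|B\|_2+\sqrt q\,\mu=o(1)$ of the identity in spectral norm.

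Define the covariates on the tree as $(\id-W)^\sT z$. Their covariance is $Q$. The leaf rows of $W$ vanish, so their covariance with $x_{\pi(j)}$ is $B_j$ on the leaves and zero elsewhere. Thus $\Sigma$ satisfies the eigenvalue bounds, and its off-diagonal row sparsity is at most $\max(2D,D+\bar d,k)\le s_\Sigma$.

Regress $y$ on $z$ and the slot variables. The residual variance lies in $(0,1]$. The coefficients on the selected slots are $g=\mu(\id-B^\sT B)^{-1}\one$, and $g\ge\mu\one$ entrywise. The coefficients on $z_G$ are $-Bg$, and all others vanish. Returning to the original covariates multiplies the coefficients on the tree by $(\id-W)^{-1}$. Hence $\|\theta\|_0\le s_0$ and
\[
\theta_1=-\<f_G,Bg\>\le-\delta^L\,\frac{qk\mu\nu}{\sqrt m}\,.
\]
By the calculations of Section~\ref{sec:steps}, with a smaller $\eps$ if necessary, the right side is at most $-c\chi\min(s_0,s_\Sigma\sqrt{s_0})\lambda_n\lambda_N$.

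\medskip
\noindent$\bullet$ \emph{Indistinguishability.} Erase the selected slots one at a time. At the end $y$ is independent of the covariates, so \eqref{eq:hybrid} holds.

At step $j$, condition on $(B_l,\pi(l))_{l\ne j}$. The entries of $z$ outside $G$ are independent noise and can be discarded. Let $\mathcal V$ collect $z_G$, the responses, and the original values of the other selected slots; revealing these values can only increase the distance. The law of $\mathcal V$ does not depend on $B_j$. Let $\prob_0$ give $\mathcal V$ this law and make the remaining slots independent standard Gaussians. Then \eqref{eq:step} holds by the same argument.

Let $S$ be as in Section~\ref{sec:hide}, and put $v=\mu\sum_{l\ne j}B_l$. By Lemma~\ref{lem:overlap} and block inversion, an unlabeled observation contributes the factor $(1-\<b,Sb'\>)^{-1}$ to $\E_0[\Lambda_b\Lambda_{b'}]$. A labeled observation contributes $(1-\phi)^{-1}$, where
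\begin{align*}
\phi&=\begin{pmatrix}b\\\mu\end{pmatrix}^{\!\sT}\begin{pmatrix}S^{-1}&-v\\-v^\sT&1-(q-1)\mu^2\end{pmatrix}^{-1}\begin{pmatrix}b'\\\mu\end{pmatrix}\\
&=\<b,Sb'\>+\frac{(\mu+\<v,Sb\>)(\mu+\<v,Sb'\>)}{1-(q-1)\mu^2-\<v,Sv\>}\,.
\end{align*}
Here $0\le\<v,Sb\>\le2\mu\nu^2k\bar d=o(\mu)$, and likewise for $b'$. The denominator tends to one, because $q\mu^2\to0$ and $\<v,Sv\>\le2q\mu^2\|B\|_2^2$. So $0\le\phi\le\<b,Sb'\>+2\mu^2=o(1)$, and
\[
\E_0[\Lambda_b\Lambda_{b'}]\le\exp\big\{2N\<b,Sb'\>+4n\mu^2\big\}\,.
\]
Lemma~\ref{lem:pattern} gives $\E_0[\Lambda^2]\le p^{10c_0}$. As in Section~\ref{sec:hide}, the distance between the two mirrored mixtures tends to zero. Lemma~\ref{lem:two}, whose proof applies to any parameter class, completes the proof.

\end{document}
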